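\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Pb}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Sharp limit theorems for multiplicative class functions]{Sharp central and local limit theorems for multiplicative class functions on the symmetric group}
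\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zeindler proved a central limit theorem for the logarithm of a multiplicative class function $W^n(f)(x)$ under the Ewens measure. For $x=e^{2\pi it}$ with $t$ irrational, he assumed that $t$ is of finite type and that all zeros of the real analytic function $f$ are roots of unity. Assuming only that $f(x^m)\neq0$ for all $m\ge1$, we replace both hypotheses by an arithmetic condition which is necessary and sufficient. For the characteristic polynomial of a permutation matrix it reads $\log q_{k+1}=o(q_k)$, where the $q_k$ are the continued fraction denominators of $t$. Under our condition we also obtain joint convergence at several points and, if $|f|$ is not constant, a local limit theorem for $\log|W^n(f)(x)|$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For many ensembles of random matrices, the logarithm of the characteristic polynomial is asymptotically Gaussian. The model result is due to Keating and Snaith \cite{KS}. If $g_n$ is a Haar distributed unitary matrix and $|x|=1$, then the real and the imaginary part of $\log\det(I-xg_n)/\sqrt{\frac12\log n}$ converge to independent standard normal variables. By rotation invariance, the choice of $x$ plays no role there.

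For the characteristic polynomial $Z_n(x)=\det(I-x\sigma)$ of a random permutation matrix $\sigma$, the arithmetic of $x=e^{2\pi it}$ does matter. An irrational $t$ is of \emph{finite type} if its continued fraction denominators satisfy $\log q_{k+1}=O(\log q_k)$. For such $t$ and uniform $\sigma$, Hambly, Keevash, O'Connell and Stark \cite{HKOS} proved central limit theorems for the real and the imaginary part of $\log Z_n(x)$. Zeindler extended this to the logarithm $w^n(f)(x)$ of a multiplicative class function. In the notation of Section~\ref{sec_def}, his result for irrational $t$ is the following.

\begin{theorem}[Zeindler \cite{Z}]\label{thm_Z}
Let $S_n$ carry the Ewens measure with parameter $\theta>0$. Suppose that $t$ is irrational and of finite type, and that $f:S^1\to\C$ is real analytic and vanishes only at roots of unity. Then
\begin{equation}\label{eq_Z}
\frac{w^n(f)(x)-\theta m(f)\log n}{\sqrt{\log n}}
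\end{equation}
converges in distribution to a complex normal variable.
\end{theorem}

The paper \cite{Z} also settles the case of rational $t$, where no Diophantine hypothesis is needed. We therefore consider only irrational $t$.

Dang and Zeindler \cite{DZ} later obtained joint convergence at several points which are pairwise of finite type, a simultaneous Diophantine condition. For general linear combinations of cycle counts, there are limit theorems of Manstavi\v{c}ius \cite{M96,M09} and of Hughes, Najnudel, Nikeghbali and Zeindler \cite{HNNZ}. They give asymptotic normality around the mean when $f$ has no zeros, but for $f$ with zeros they leave open which $t$ are allowed. Cook and Zeitouni \cite{CZ} studied the maximum of $|Z_n|$ (see also Lu \cite{Lu}), and they used the fact that $\log|Z_n|$ tends to be very negative near rationals with small denominator. We are not aware of an earlier central limit theorem for $\log|Z_n(x)|$ at a fixed $t$ which is not of finite type, or of a local limit theorem at any $t$.

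In this paper we determine exactly when Theorem~\ref{thm_Z} holds. We assume that $f$ is real analytic and that $f(x^m)\ne0$ for all $m\geq1$, which is needed for the logarithm to be finite. The main result is Theorem~\ref{thm_main}. Together with Theorem~\ref{thm_llt}, it goes beyond the results above in four respects.
\begin{itemize}
\item The zeros of $f$ may lie anywhere, and we give a necessary and sufficient condition for the convergence of \eqref{eq_Z}. For $Z_n(x)$ the condition is $\log q_{k+1}=o(q_k)$.
\item We give a weaker condition which is necessary and sufficient for a central limit theorem with some centering, and we compute this centering. If the weaker condition fails, then no shifting and scaling gives $\Re w^n(f)(x)$ a non-degenerate limit.
\item Joint convergence at several points holds as soon as each point satisfies the condition separately.
\item The same condition gives a local limit theorem for the real part if $|f|$ is not constant, and for $w^n(f)(x)$ itself under a non-degeneracy and a branch assumption. For example, if $\log q_{k+1}=o(q_k)$ and $0<y_1<y_2$, then
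\[
\Pb{y_1\le|Z_n(x)|\le y_2}\sim\log\Bigl(\frac{y_2}{y_1}\Bigr)\sqrt{\frac{6}{\pi^3\theta\log n}}.
\]
\end{itemize}

As in \cite{HKOS,Z}, we pass to independent variables with the Feller coupling. The new observation is that for a given $n$ only one convergent of $t$ can disturb the Gaussian behaviour, namely the last one with denominator at most $\log^2n$. Its effect can be computed. For the local limit theorem we use Hal\'asz's method \cite{Ha}, which was adapted to permutations by Manstavi\v{c}ius \cite{M96,M09}; see also Zacharovas \cite{Za} for mean value estimates.

Section~\ref{sec_def} contains the definitions and the main theorem, and Section~\ref{sec_prelim} collects the tools. In Section~\ref{sec_aux} we prove an auxiliary central limit theorem valid for every irrational $t$. The main theorem is deduced from it in Section~\ref{sec_proof}. Section~\ref{sec_llt} is devoted to the local limit theorem.

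\section{Definitions and main theorem}\label{sec_def}

We write $\T=\R/\Z$, $e(s)=e^{2\pi is}$ and $L=\log n$, and $\norm{s}$ is the distance from $s$ to $\Z$. We identify $\C$ with $\R^2$ and denote the real scalar product by a dot. The constants implied by $O$ and $\ll$ may depend on $f$, $t$ and $\theta$. A sequence of random variables is $\OP(y_n)$ if it is tight after division by $y_n$, and $\oP(y_n)$ if the quotient tends to $0$ in probability.

\subsection{The symmetric group $S_n$}

Fix $\theta>0$. Under the \emph{Ewens measure}, the probability of $\sigma\in S_n$ is proportional to $\theta$ raised to the number of cycles of $\sigma$. The uniform measure corresponds to $\theta=1$. Let $C_m^{(n)}$ be the number of cycles of length $m$. The Ewens sampling formula \cite[Chapter~4]{ABT} gives, for $|\chi_m|\le1$ and $|z|<1$,
\begin{equation}\label{eq_gf}
\sum_{n\ge0}\binom{\theta+n-1}{n}\E{\prod_{m=1}^n\chi_m^{C_m^{(n)}}}z^n=\exp\Bigl(\theta\sum_{m\ge1}\frac{\chi_mz^m}{m}\Bigr).
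\end{equation}

\subsection{Definition of $W^n(f)$}

\begin{definition}
A pair $(f,x)$ is \emph{admissible} if $f:S^1\to\C$ is real analytic, $x=e(t)$ with $t$ irrational, and $f(x^m)\neq0$ for all $m\ge1$. For such a pair we put $c_m=\log f(x^m)$, with imaginary part in $(-\pi,\pi]$, and
\[
W^n(f)(x)=\prod_{m=1}^nf(x^m)^{C_m^{(n)}},\qquad w^n=w^n(f)(x)=\sum_{m=1}^nc_mC_m^{(n)}.
\]
\end{definition}

These are the functions studied in \cite{Z}. The choice $f(z)=1-z$ gives $Z_n(x)$ and defines $\log Z_n(x)$. If $f(x^m)=0$ for some $m$, then $W^n(f)(x)=0$ with probability at least $1-e^{-\theta/m}+o(1)$, so this case has to be excluded.

We write
\[
g(s)=a(s)+ib(s)=\log f(e(s)),\qquad s\in\T,
\]
with the same branch. Let $\cZ\subset\T$ be the finite set of zeros of $f(e(\cdot))$, and let $\nu_\beta$ be the order of $\beta\in\cZ$. On $\cZ$ we set $a=-\infty$ and $b=0$. Finally, put
\[
m(f)=\int_\T g(s)\,ds,\qquad m_q(f)=\frac1q\sum_{j=1}^qg\Bigl(\frac jq\Bigr),\qquad
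\Sigma=\theta\int_\T\begin{pmatrix}a^2&ab\\ab&b^2\end{pmatrix}ds,
\]
and let $\cN$ be a centered, possibly degenerate, normal variable in $\C$ with covariance matrix $\Sigma$.

\subsection{The main theorem}

Let $p_k/q_k$ be the convergents of $t$ and $\alpha_k=t-p_k/q_k$. We set
\[
Q_k=\log q_{k+1},\qquad\rho_k=\min_{\beta\in\cZ}\norm{q_k\beta},\qquad H_k=\log\frac1{\rho_k}\in[\log2,\infty],
\]
with $\rho_k=1/2$ if $\cZ$ is empty. Thus $Q_k$ measures how close $x$ is to a $q_k$-th root of unity, and $H_k$ does the same for the zeros of $f$. The $k$-th convergent can produce the drift
\begin{equation}\label{eq_Delta}
\Delta_k(v)=v\bigl(m_{q_k}(f)-m(f)\bigr)+\frac i{q_k}\sum_{j=1}^{q_k}\int_0^v\Bigl(b\Bigl(\frac j{q_k}+\alpha_ke^u\Bigr)-b\Bigl(\frac j{q_k}\Bigr)\Bigr)du.
\end{equation}
The second term will matter only if $f$ meets the branch cut. For $k\geq2$ let
\[
\kappa_k=\sup_{1\le v\le Q_k}\frac{|\Delta_k(v)|^2}{v},
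\]
which is $\infty$ if $H_k=\infty$. For $n\ge3$, let $k=k(n)$ be the index with $q_k\le L^2<q_{k+1}$, and define
\[
\mu_n=\theta m(f)L+\begin{cases}\theta\,\Delta_k\bigl(\min(L,Q_k)\bigr)&\text{if }H_k^2<Q_k,\\0&\text{otherwise.}\end{cases}
\]
Our two conditions are that, as $k\to\infty$,
\begin{align}
&\min\bigl(Q_k,H_k^2\bigr)=o(q_k),\tag{A}\label{A}\\
&\min\bigl(Q_k/q_k,\kappa_k\bigr)\to0.\tag{B}\label{B}
\end{align}

\begin{theorem}\label{thm_main}
Let $(f,x)$ be admissible, and let $S_n$ carry the Ewens measure with parameter $\theta>0$.
\begin{enumerate}
\item If \eqref{A} holds, then $(w^n-\mu_n)/\sqrt{\log n}\xrightarrow{d}\cN$.
\item If \eqref{A} fails, then there are no $\lambda_n\in\R$ and $s_n>0$ for which $(\Re w^n-\lambda_n)/s_n$ has a non-degenerate limit in distribution.
\item The sequence \eqref{eq_Z} converges in distribution if and only if \eqref{B} holds. In this case \eqref{A} holds, $\mu_n=\theta m(f)\log n+o(\sqrt{\log n})$, and the limit is $\cN$. If $f$ takes no negative real value, then \eqref{B} is equivalent to
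\begin{equation}\label{eq_Bsimple}
\log q_{k+1}\cdot\min\Bigl(\frac1{q_k},\,|m_{q_k}(f)-m(f)|^2\Bigr)\to0.
\end{equation}
\item Let $(f_j,e(t_j))$, $1\le j\le l$, be admissible pairs, each of which satisfies \eqref{A}. Then the convergence in (1) holds jointly. The limit is a centered Gaussian vector with covariance blocks
\begin{equation}\label{eq_cov}
\E{\cN_j\cN_{j'}^T}=\theta\int_{\mathbb G}g^{(j)}(s_j)\,g^{(j')}(s_{j'})^T\,ds.
\end{equation}
Here $g^{(j)}=\log f_j(e(\cdot))$, and $ds$ is the Haar probability measure on the closed subgroup $\mathbb G\subset\T^l$ generated by $(t_1,\dots,t_l)$.
\end{enumerate}
\end{theorem}

For the characteristic polynomial the result takes a simple form.

\begin{corollary}\label{cor_Z}
Let $x=e(t)$ with $t$ irrational. The following are equivalent.
\begin{enumerate}
\item[(a)] $\log q_{k+1}=o(q_k)$.
\item[(b)] The sequence \eqref{eq_Z} converges to $\cN$ for every $f$ such that $(f,x)$ is admissible.
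\item[(c)] The real and the imaginary part of $\log Z_n(x)/\sqrt{\frac{\pi^2}{12}\theta\log n}$ converge jointly to independent standard normal variables.
\item[(d)] After some shifting and scaling, $\log|Z_n(x)|$ has a non-degenerate limit.
\end{enumerate}
If $t_1,\dots,t_l$ each satisfy (a), and $1,t_j,t_{j'}$ are linearly independent over $\mathbb Q$ for $j\ne j'$, then (c) holds jointly at the points $e(t_j)$, with independent limits.
\end{corollary}

\begin{proof}
Condition (a) implies \eqref{B} for every $f$, and hence (b). For $f(z)=1-z$ we have
\begin{equation}\label{eq_gZ}
g(s)=\log(2\sin\pi s)+i\pi\bigl(s-\tfrac12\bigr)=-\sum_{j\ge1}\frac{e(js)}j,\qquad0<s<1.
\end{equation}
Thus $m(f)=0$ and $\Sigma=\frac{\pi^2}{12}\theta I$, so (b) implies (c). Clearly (c) implies (d). Since $H_k=\infty$ for this $f$, condition \eqref{A} is the same as (a), and (d) implies (a) by part (2). In the last assertion, $(s_j,s_{j'})$ is uniform on $\T^2$, so \eqref{eq_cov} vanishes for $j\neq j'$.
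\end{proof}

Condition (a) admits many Liouville numbers. On the other hand, it fails if $|t-p/q|<e^{-q}$ for infinitely many reduced fractions $p/q$. The central limit theorem for $Z_n(e(t))$ is therefore false on a dense $G_\delta$ set of irrational $t$.

Other functions have other thresholds. For $f(z)=1+z$ we have $m(f)=0$, and $m_q(f)=(\log2)/q$ for odd $q$. Here \eqref{A} asks that $Q_k=o(q_k)$ along the even denominators, while \eqref{B} asks in addition that $Q_k=o(q_k^2)$ along the odd ones. For $f(z)=1-z/2$ we have $m(f)=0$ and $m_q(f)=\frac1q\log(1-2^{-q})$. Here \eqref{A} always holds, and \eqref{B} means $Q_k=o(q_k^24^{q_k})$.

\section{Preliminaries}\label{sec_prelim}

From now on $(f,x)$ is admissible.

\subsection{The Feller coupling}

We use the coupling in the following form; see \cite[Chapter~4]{ABT} for the construction, and \cite{BD} or \cite[Lemmas~2.3 and~2.4]{DZ} for the estimate.

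\begin{theorem}\label{thm_feller}
The vectors $(C_1^{(n)},\dots,C_n^{(n)})$, $n\geq1$, can be realized on one probability space together with independent Poisson variables $Y_m$ of mean $\theta/m$, in such a way that
\[
\E{|C_m^{(n)}-Y_m|}\ll\frac1n+\frac1n\Bigl(\frac{n+1-m}{n}\Bigr)^{\theta-1},\qquad1\le m\le n.
\]
\end{theorem}

We work on this space. In \cite{Z} the coupling error is estimated in $L^1$. An estimate in probability is enough for us, and it requires no Diophantine condition.

\begin{lemma}\label{lem_feller}
We have $w^n=\sum_{m\le n}c_mY_m+\OP(1)$.
\end{lemma}

\begin{proof}
For $J\subset\{1,\dots,n\}$, Theorem~\ref{thm_feller} gives
\[
\sum_{m\in J}\E{|C_m^{(n)}-Y_m|}\ll(|J|/n)^{\min(1,\theta)}.
\]
Take $J=\{m\le n:|c_m|>R\}$. A union bound on $J$ and Markov's inequality on its complement yield
\[
\Pb{\Bigl|w^n-\sum_{m\le n}c_mY_m\Bigr|>R^2}\ll(|J|/n)^{\min(1,\theta)}+\frac1R.
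\]
The sequence $(mt)$ is uniformly distributed, and $g$ is bounded outside every neighbourhood of $\cZ$. Hence $\limsup_n|J|/n\to0$ as $R\to\infty$.
\end{proof}

\subsection{Elementary analysis}

Let $V$ denote the total variation. We need two standard comparisons of sums and integrals. For $F$ on $\T$ and for $F$ on $[y_1,y_2]$ respectively,
\begin{gather}
\Bigl|\frac1q\sum_{j=1}^qF\Bigl(s+\frac jq\Bigr)-\int_\T F\Bigr|\le\frac{V(F)}q,\label{eq_riemann}\\
\sum_{\substack{y_1\le m\le y_2\\m\equiv j\ (\mathrm{mod}\ q)}}F(m)=\frac1q\int_{y_1}^{y_2}F+O\bigl(V(F)+\sup|F|\bigr).\label{eq_class}
\end{gather}

Near any $s_0$ we can write $f(e(s))=(s-s_0)^\nu\exp(u_1(s)+iu_2(s))$ with $\nu\geq0$ and $u_1,u_2$ real valued and analytic. On a short enough interval on either side of $s_0$, the function $u_2$ is constant or strictly monotone, and $b-u_2$ is constant. By compactness, $b$ has finitely many discontinuities and is Lipschitz between them. Moreover
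\begin{equation}\label{eq_h}
g(s)=h(s)+\sum_{\beta\in\cZ}\nu_\beta\log\norm{s-\beta},
\end{equation}
where $\Re h$ is Lipschitz on $\T$ and $\Im h=b$. For $T\ge2$ we define the truncation
\[
g_T(s)=h(s)+\sum_{\beta\in\cZ}\nu_\beta\log\max\Bigl(\norm{s-\beta},\frac1{4T}\Bigr).
\]
It satisfies
\begin{gather}
g_T(s)-g(s)=\sum_{\beta\in\cZ}\nu_\beta\log^+\frac1{4T\norm{s-\beta}},\label{eq_diff}\\
\sup|g_T|+V(g_T)\ll\log T,\qquad\int_\T\bigl(|g_T-g|+|g_T-g|^2\bigr)\ll\frac1T.\label{eq_gT}
\end{gather}

\begin{lemma}\label{lem_drift}
Let $q=q_k\ge2$ and $H_k<\infty$, and put $\Lambda_k=(H_k+\log q)/q$. Then
\[
\Re\bigl(m_q(f)-m(f)\bigr)\le-\frac{H_k}q+O\Bigl(\frac{\log q}q\Bigr),\qquad|m_q(f)-m(f)|\ll\Lambda_k,
\]
and $\Delta_k$ is Lipschitz with constant $O(\Lambda_k)$.
\end{lemma}

\begin{proof}
The point $j/q$ nearest to $\beta$ is at distance $\norm{q\beta}/q$, and all the others are at distance at least $1/(2q)$. Applying \eqref{eq_riemann} to $g_q$ and using \eqref{eq_diff} and \eqref{eq_gT}, we get
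\[
m_q(f)-m(f)=-\frac1q\sum_{\beta\in\cZ}\nu_\beta\log^+\frac1{4\norm{q\beta}}+O\Bigl(\frac{\log q}q\Bigr).
\]
This gives the first two claims. By \eqref{eq_riemann}, the second term of \eqref{eq_Delta} is Lipschitz with constant $2V(b)/q$.
\end{proof}

\subsection{Continued fractions and uniform distribution}

We recall from \cite{Kh} that $q_0=1$, $\gcd(p_k,q_k)=1$, $q_{k+2}\ge2q_k$, and
\begin{equation}\label{eq_cf}
\frac1{2q_{k+1}}<q_k|\alpha_k|<\frac1{q_{k+1}},\qquad\norm{mt}>\frac1{2q_k}\quad\text{for }0<m<q_k.
\end{equation}
The Denjoy--Koksma inequality \cite[Chapter~VI]{He} states that, for $F$ of bounded variation on $\T$ and every $s$,
\[
\Bigl|\sum_{m=0}^{q_k-1}F(s+mt)-q_k\int_\T F\Bigr|\le V(F).
\]

\begin{lemma}\label{lem_cf}
Let $q=q_k\le y_1\le y_2$. For $\beta\in\T$, $r\ge1/(4q)$ and $T\ge2$ we have
\begin{gather}
\sum_{\substack{y_1\le m\le y_2\\\norm{mt-\beta}<r}}\frac1m\ll r\Bigl(1+\log\frac{y_2}{y_1}\Bigr),\label{eq_count}\\
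\Bigl|\sum_{y_1\le m\le y_2}\frac{g_T(mt)-m(f)}m\Bigr|\ll\log T+\Bigl(\frac{\log T}q+\frac1T\Bigr)\log\frac{y_2}{y_1}.\label{eq_mean}
\end{gather}
\end{lemma}

\begin{proof}
As $m$ runs through $q$ consecutive integers, the points $mt$ are more than $1/(2q)$ apart by \eqref{eq_cf}. At most $4rq+1\le8rq$ of them lie within $r$ of $\beta$. The left side of \eqref{eq_count} is thus at most $8rq\sum_{0\le j\le(y_2-y_1)/q}(y_1+jq)^{-1}$, and \eqref{eq_count} follows.

Cutting the range into blocks of length $q$, we obtain from the Denjoy--Koksma inequality
\[
\Bigl|\sum_{y_1\le m\le y}\Bigl(g_T(mt)-\int_\T g_T\Bigr)\Bigr|\le V(g_T)\Bigl(\frac yq+q\Bigr).
\]
Partial summation, $q\le y_1$ and \eqref{eq_gT} now give \eqref{eq_mean}.
\end{proof}

\section{Auxiliary central limit theorem}\label{sec_aux}

In this section we split $w^n$ into a part which is always asymptotically Gaussian and a part which is governed by a single convergent.

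Let $n$ be large and $k=k(n)$. We drop the index $k$ from $p,q,\alpha,\rho,Q,H$, and we write
\[
q'=q_{k+1},\qquad N=\min(n,q'-1),\qquad v=\min(L,Q).
\]
Then $q\le L^2<q'$, $q\le N$ and $\log N=v+O(1)$. Also $q\to\infty$ as $n\to\infty$. Define
\[
r_m=\begin{cases}0&\text{if }m<q,\\g_q(mt)&\text{if }q\le m\le N,\\g_{L^2}(mt)&\text{if }N<m\le n.\end{cases}
\]
For $q\le m\le N$, the number $\delta_m=r_m-c_m$ is real and non-negative by \eqref{eq_diff}. Let $\cR$ be the set of those $m$ in this range for which $\delta_m>0$. We put
\[
X_n=\sum_{m\le n}r_m\Bigl(Y_m-\frac\theta m\Bigr),\qquad U_n=\sum_{m\in\cR}\delta_mY_m,\qquad D_n=\sum_{q\le m\le N}\frac{r_m-m(f)}m.
\]
Lemma~\ref{lem_cf} shows that
\begin{equation}\label{eq_RD}
\sum_{m\in\cR}\frac1m\ll\frac{1+v}q,\qquad|D_n|\ll\Bigl(1+\frac vq\Bigr)\log q.
\end{equation}

\begin{theorem}\label{thm_aux}
For every admissible pair,
\begin{equation}\label{eq_dec}
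w^n=\theta m(f)L+X_n+\theta D_n-U_n+\OP(\log^2L),
\end{equation}
and $X_n/\sqrt L\xrightarrow{d}\cN$. For finitely many admissible pairs, the variables $X_n/\sqrt L$ converge jointly to the centered Gaussian vector with covariance \eqref{eq_cov}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem_feller} we may replace $w^n$ by $\sum_{m\le n}c_mY_m$.

We begin with the terms $m<q$. Call $m\in[q_j,q_{j+1})$ exceptional if $\norm{mt-\beta}<1/(4q_{j+1})$ for some $\beta\in\cZ$. By \eqref{eq_cf}, each of these intervals contains at most $|\cZ|$ exceptional integers. Their reciprocals therefore have a finite sum, and almost surely only finitely many of them have $Y_m\ne0$. Since every $c_m$ is finite, they contribute $\OP(1)$. All other $m<q$ have $|c_m|\ll\log q$, so by Markov's inequality they contribute $\OP(\log^2L)$.

If there are terms with $m>N$, then they run over $q'\le m\le n$. We apply Lemma~\ref{lem_cf} with the denominator $q'>L^2$. By \eqref{eq_count} with $r=1/(4L^2)$, the probability that $c_mY_m\ne r_mY_m$ for some such $m$ is $O(1/L)$. By \eqref{eq_mean}, the sum of $(r_m-m(f))/m$ over this range is $O(\log L)$. Hence
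\[
\sum_{m\le n}c_mY_m=\sum_{m\le n}r_mY_m-U_n+\OP(\log^2L),\qquad\sum_{m\le n}\frac{r_m}m=m(f)L+D_n+O(\log L).
\]
This proves \eqref{eq_dec}.

We turn to $X_n$. Let $T_m=q$ for $q\le m\le N$ and $T_m=L^2$ for $m>N$. Put $\psi_{m,\beta}=-\log\max(\norm{mt-\beta},1/(4T_m))$. The inequality $\psi_{m,\beta}>y$ forces both $\norm{mt-\beta}<e^{-y}$ and $e^{-y}>1/(4T_m)$. We can thus use \eqref{eq_count}, with denominator $q$ for $m\le N$ and $q'$ for $m>N$, to obtain
\[
\sum_{q\le m\le n,\ \psi_{m,\beta}>y}\frac1m\ll Le^{-y}\qquad(y\ge0).
\]
For $q\le m\le n$ and $2\le T\le q$ we have
\[
r_m=h(mt)-\sum_\beta\nu_\beta\psi_{m,\beta},\qquad g_T(mt)-r_m=\sum_\beta\nu_\beta(\psi_{m,\beta}-\log4T)_+.
\]
Integrating the tail bound gives, for each fixed $T\geq2$,
\begin{equation}\label{eq_mom}
\sum_{m\le n}\frac{|r_m|^3}m\ll L,\qquad\limsup_{n\to\infty}\frac1L\sum_{m\le n}\frac{|r_m-g_T(mt)|^2}m\ll\frac1T.
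\end{equation}
Here we used that the terms $m<q$ add only $O(\log^2T\log L)$ to the second sum.

Now take $l$ admissible pairs, marked by superscripts, and vectors $\xi_1,\dots,\xi_l\in\R^2$. Put $y_m=\sum_j\xi_j\cdot r_m^{(j)}$. By Weyl's theorem \cite{KN}, the sequence $m(t_1,\dots,t_l)$ is uniformly distributed in $\mathbb G$. Each coordinate of a Haar distributed point of $\mathbb G$ is uniform on $\T$, because $t_j$ is irrational. The function $\bigl(\sum_j\xi_j\cdot g_T^{(j)}(s_j)\bigr)^2$ is therefore bounded and almost everywhere continuous on $\mathbb G$. Its arithmetic means along the sequence converge to its integral, and so do its logarithmic means. Letting $T\to\infty$ and using \eqref{eq_gT}, \eqref{eq_mom} and Minkowski's inequality, we find
\[
\frac1L\sum_{m\le n}\frac{y_m^2}m\to\int_{\mathbb G}\Bigl(\sum_j\xi_j\cdot g^{(j)}(s_j)\Bigr)^2ds.
\]
Finally, the expectation of $\exp\bigl(i\sum_j\xi_j\cdot X_n^{(j)}/\sqrt L\bigr)$ is the exponential of
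\[
\theta\sum_{m\le n}\frac1m\Bigl(e^{iy_m/\sqrt L}-1-\frac{iy_m}{\sqrt L}\Bigr)=-\frac\theta{2L}\sum_{m\le n}\frac{y_m^2}m+o(1),
\]
where the error is controlled by the first bound in \eqref{eq_mom}. L\'evy's continuity theorem completes the proof.
\end{proof}

\begin{corollary}\label{cor_aux}
Along any sequence of $n$ on which $v=o(q)$, we have $w^n=\theta m(f)L+X_n+\oP(\sqrt L)$.
\end{corollary}

\begin{proof}
By \eqref{eq_RD}, $\Pb{U_n\ne0}\to0$ and $D_n=O(\log L)$.
\end{proof}

\section{Proof of the main Theorem~\ref{thm_main}}\label{sec_proof}

\begin{proof}[Proof of parts (1) and (4)]
By Theorem~\ref{thm_aux}, it suffices to show that \eqref{A} implies
\begin{equation}\label{eq_goal}
w^n=\mu_n+X_n+\oP(\sqrt L).
\end{equation}
We divide the integers $n$ into two classes and treat them separately.

\underline{Case 1}: $Q\le H^2$. Here \eqref{A} gives $v\le Q=o(q)$, and \eqref{eq_goal} is Corollary~\ref{cor_aux}.

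\underline{Case 2}: $H^2<Q$. Here \eqref{A} gives $H^2=o(q)$, so $\Lambda_k=o(q^{-1/2})$. Put
\[
M=\min\Bigl(N,\frac\rho{2q|\alpha|}\Bigr),\qquad\ell=\log^+\frac Mq.
\]
By \eqref{eq_cf} we have $M\ge\rho N/2$. Hence $\log(N/M)\ll H$ and $|v-\ell|\ll H+\log q$. Sums over $q\le m\le M$ are empty if $M<q$.

For $q\le m\le M$ and $\beta\in\cZ$, we have $\norm{mp/q-\beta}\ge\rho/q$ and $|m\alpha|\le\rho/(2q)$. Thus $\norm{mt-\beta}\ge\rho/(2q)$, and \eqref{eq_diff} and \eqref{eq_h} give
\begin{equation}\label{eq_periodic}
\delta_m\ll H,\qquad a(mt)=a(mp/q)+O\bigl(mq|\alpha|/\rho\bigr).
\end{equation}
By \eqref{eq_RD}, the part of $U_n$ with $m\le M$ then has variance $O(H^2L/q)=o(L)$. By \eqref{eq_count}, the part with $m>M$ is non-zero with probability $O(H/q)=o(1)$. Therefore
\[
\theta D_n-U_n=\theta D_n^*+\oP(\sqrt L),\qquad\text{where }D_n^*=D_n-\sum_{q\le m\le M}\frac{\delta_m}m.
\]
In view of \eqref{eq_dec}, it remains to prove that $D_n^*=\Delta_k(v)+O(\log L)$.

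We first take real parts. The terms with $m>M$ contribute $O(\log q)$ by \eqref{eq_mean}. In the remaining terms $r_m-\delta_m=c_m$, and the errors in \eqref{eq_periodic}, divided by $m$, add up to $O(1)$. So
\[
\Re D_n^*=\sum_{q\le m\le M}\frac{a(mp/q)-\Re m(f)}m+O(\log q).
\]
By \eqref{eq_class}, the sum of $1/m$ over each residue class modulo $q$ in this range is $\ell/q+O(1/q)$. By \eqref{eq_diff} and \eqref{eq_gT}, we have $\frac1q\sum_j|a(j/q)|\ll\log q+H/q$. Since $p$ and $q$ are coprime, it follows that
\[
\Re D_n^*=\ell\,\Re\bigl(m_q(f)-m(f)\bigr)+O(\log q).
\]
By Lemma~\ref{lem_drift}, replacing $\ell$ by $v$ costs $O(q\Lambda_k^2)=o(1)$.

For the imaginary part, let $F_j(y)=\bigl(b(j/q+\alpha y)-\Im m(f)\bigr)/y$. Since $|\alpha|N<1$, the supremum of $|F_j|$ and the variation of $F_j$ on $[q,N]$ are $O(1/q)$. If $mp\equiv j\pmod q$, then the $m$-th term of $\Im D_n$ equals $F_j(m)$. By \eqref{eq_class} and the substitution $y=e^u$,
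\[
\Im D_n^*=\frac1q\sum_{j=1}^q\int_q^NF_j(y)\,dy+O(1)=\Im\bigl(\Delta_k(\log N)-\Delta_k(\log q)\bigr)+O(1).
\]
By Lemma~\ref{lem_drift} this is $\Im\Delta_k(v)+O(1)$, and \eqref{eq_goal} follows.
\end{proof}

The next lemma identifies the only possible limit. It is used in both remaining parts.

\begin{lemma}\label{lem_sub}
If $Q_k/q_k$ does not tend to $0$, then \eqref{eq_Z} converges to $\cN$ along a subsequence.
\end{lemma}

\begin{proof}
Choose $\eps>0$ such that $Q_k\ge\eps q_k$ for infinitely many $k$. For these $k$ let $n=\lceil\exp\sqrt{q_k}\,\rceil$. Then $k(n)=k$ for large $k$, and $v\le L=o(q)$. Now apply Corollary~\ref{cor_aux}.
\end{proof}

\begin{proof}[Proof of part (2)]
There is an $\eps>0$ such that $Q_k\ge\eps q_k$ and $H_k^2\ge\eps q_k$ for infinitely many $k$. In particular $f$ has a zero, so $\sigma_a^2:=\theta\int_\T a^2>0$. Suppose that $(\Re w^n-\lambda_n)/s_n$ has a non-degenerate limit. By Lemma~\ref{lem_sub} and the convergence of types theorem, the limit is normal, and we may assume that it is standard.

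We now consider $n=\lfloor\exp(\eps q_k/2)\rfloor$, where $k$ runs through the large indices as above. Then $k(n)=k$, $N=n$ and $L\sim\eps q/2$. We claim that, for some $c>0$,
\begin{equation}\label{eq_atom}
\Pb{U_n=0}\ge c\qquad\text{and}\qquad\Pb{U_n\ge\sqrt L}\ge c.
\end{equation}
The first bound holds because $\sum_{m\in\cR}1/m$ is bounded by \eqref{eq_RD}. For the second, choose $\beta\in\cZ$ and $j$ with $\norm{j/q-\beta}=\rho/q$. If $q\le m\le n$ and $mp\equiv j\pmod q$, then
\[
q\norm{mt-\beta}\le\rho+\frac n{q'}\le e^{-\sqrt{\eps q}}+e^{-\eps q/2}\le2e^{-\sqrt{\eps q}}.
\]
Hence $\delta_m\ge\sqrt{\eps q}-\log8\ge\sqrt L$. The sum of $1/m$ over these $m$ tends to $\eps/2$ by \eqref{eq_class}. This proves \eqref{eq_atom}.

Let $X_n'$ be $\Re X_n$ with the terms $m\in\cR$ removed. It is independent of $U_n$, and $\E{|X_n'-\Re X_n|}=O(\log q)$. By Theorem~\ref{thm_aux}, $X_n'/\sqrt L$ converges to a centered normal variable of variance $\sigma_a^2$, and
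\[
\Re w^n-\lambda_n=X_n'-U_n-\lambda_n'+\oP(\sqrt L)
\]
for certain constants $\lambda'_n$. By independence,
\[
\limsup\Bigl|\E{\exp\bigl(i\Re w^n/\sqrt L\bigr)}\Bigr|\le e^{-\sigma_a^2/2}<1.
\]
This rules out that $s_n=o(\sqrt L)$ along a subsequence. We may therefore pass to a subsequence on which $\sqrt L/s_n\to\tau\in[0,\infty)$.

It follows that $(U_n+\lambda_n')/s_n$ is tight. Because $\Pb{U_n=0}\ge c$, the sequence $\lambda_n'/s_n$ is bounded. Along a further subsequence, $\lambda_n'/s_n\to\lambda$ and $U_n/s_n\xrightarrow{d}U$, where $U\ge0$ and $\Pb{U=0}\ge c$. Independence gives
\[
\E{e^{-i\xi U}}=\exp\bigl(i\lambda\xi-(1-\tau^2\sigma_a^2)\xi^2/2\bigr).
\]
Thus $U$ is normal or constant. Being non-negative with an atom at $0$, it vanishes almost surely, and $\tau\sigma_a=1$. But then $\tau>0$, and \eqref{eq_atom} gives $\Pb{U\ge\tau/2}\ge c$. This is a contradiction.
\end{proof}

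\begin{proof}[Proof of part (3)]
Let $\mathcal J=\{k:H_k^2<Q_k\}$. Statements about limits along $\mathcal J$ are void if $\mathcal J$ is finite. We first show that \eqref{B} is equivalent to
\begin{equation}\label{eq_Bprime}
\text{\eqref{A} holds, and }\kappa_k\to0\text{ along }\mathcal J.
\end{equation}
The choice $v=Q_k$ and Lemma~\ref{lem_drift} give
\begin{equation}\label{eq_kappa}
Q_k\bigl(\Re(m_{q_k}(f)-m(f))\bigr)^2\le\kappa_k\ll Q_k\Lambda_k^2.
\end{equation}
If $Q_k\ge\eps q_k$, $H_k^2\ge\eps q_k$ and $k$ is large, then Lemma~\ref{lem_drift} yields $\kappa_k\ge Q_kH_k^2/(4q_k^2)\ge\eps^2/4$. Hence \eqref{B} implies \eqref{A}. Under \eqref{A}, we have $Q_k/q_k\to0$ outside $\mathcal J$, while along $\mathcal J$ we have $\Lambda_k=o(q_k^{-1/2})$ and so $\kappa_k=o(Q_k/q_k)$. This proves the equivalence.

If \eqref{eq_Bprime} holds, then the definition of $\kappa_k$ gives
\begin{equation}\label{eq_center}
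\mu_n=\theta m(f)L+o(\sqrt L),
\end{equation}
and \eqref{eq_Z} converges to $\cN$ by part (1).

Conversely, suppose that \eqref{eq_Z} converges. If $Q_k/q_k\to0$, then \eqref{B} holds. Otherwise the limit is $\cN$ by Lemma~\ref{lem_sub}. Condition \eqref{A} is automatic if $f$ has no zeros. If $f$ has a zero, then $\Re\cN$ is non-degenerate, and \eqref{A} follows from part (2). Comparison with part (1) now gives \eqref{eq_center}.

Let $k\to\infty$ in $\mathcal J$. For $1\le v\le q_k$ we have $|\Delta_k(v)|^2/v\ll q_k\Lambda_k^2\to0$. For $q_k<v\le Q_k$, put $n=\lfloor e^v\rfloor$. Then $v-1\le L\le v$ and $q_k\le L^2\le Q_k^2<q_{k+1}$, so $k(n)=k$. By Lemma~\ref{lem_drift} and \eqref{eq_center},
\[
\Delta_k(v)=\Delta_k(L)+o(1)=o(\sqrt v)
\]
uniformly in this range. Thus \eqref{eq_Bprime} holds.

Finally, assume that $f$ takes no negative real value, so that $b$ is continuous outside $\cZ$. Put $\kappa_k'=Q_k|m_{q_k}(f)-m(f)|^2$. This quantity also satisfies \eqref{eq_kappa}. By the argument above, \eqref{eq_Bsimple} is therefore equivalent to \eqref{eq_Bprime} with $\kappa_k'$ in place of $\kappa_k$.

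To compare the two, consider the second term of \eqref{eq_Delta} for $k\in\mathcal J$ and $v\le Q_k$. As long as $|\alpha_k|e^u<\rho_k/q_k$, no zero lies between $j/q_k$ and $j/q_k+\alpha_ke^u$. The integrand is then $O(|\alpha_k|e^u)$, and these $u$ contribute $O(1/q_k)$. By \eqref{eq_cf}, the other $u$ lie in $[Q_k-H_k,Q_k]$, and by \eqref{eq_riemann} they contribute $O(H_k/q_k)$. Hence $|\sqrt{\kappa_k}-\sqrt{\kappa_k'}|\ll H_k/q_k$. Under \eqref{A}, this tends to $0$ along $\mathcal J$.
\end{proof}

\section{The local limit theorem}\label{sec_llt}

We now study $w^n$ without dividing by $\sqrt{\log n}$. The error in Lemma~\ref{lem_feller} is too large for this purpose, so we use the generating function \eqref{eq_gf}.

\subsection{The general statement}

We treat two situations at once:
\begin{itemize}
\item $d=1$ and $\Pi=\Re:\C\to\R$;
\item $d=2$, $\Pi$ is the identity of $\C=\R^2$, and no $f(x^m)$, $m\ge1$, is a negative real number.
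\end{itemize}
In both we assume that $\Pi\cN$ is non-degenerate, and we denote its density by $\phi$. The function
\[
\gamma(s,s')=\Pi\bigl(g(s)+g(s')-g(s+s')\bigr)
\]
is continuous at every point $(mt,m't)$ with $m,m'\ge1$. Let $G$ be the closed subgroup of $\R^d$ generated by its values at these points. Since the cycle lengths add up to $n$, induction on the number of cycles shows that
\[
\Pi w^n\in\Pi c_n+G.
\]

The group $G$ spans $\R^d$. Indeed, if $\xi$ is orthogonal to $G$, then $\xi\cdot\Pi c_m=m\,\xi\cdot\Pi c_1$ for all $m$. As $(c_m)$ has a bounded subsequence, all these numbers vanish. Then $\xi\cdot\Pi g=0$ at every point of continuity, and non-degeneracy forces $\xi=0$. We can thus normalize the Haar measure $\lambda_G$ of $G$ so that the measure of a large ball is asymptotic to its volume in $\R^d$.

\begin{theorem}\label{thm_llt}
Let $(f,x)$ be admissible and satisfy \eqref{A}, and let $\Pi$ be as above. For every continuous $\varphi:G\to\R$ with compact support,
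\begin{equation}\label{eq_llt}
(\log n)^{d/2}\,\E{\varphi(\Pi w^n-z)}=\phi\Bigl(\frac{z-\Pi\mu_n}{\sqrt{\log n}}\Bigr)\int_G\varphi\,d\lambda_G+o(1),
\end{equation}
uniformly in $z\in\Pi c_n+G$. Under \eqref{B}, one may replace $\mu_n$ by $\theta m(f)\log n$.
\end{theorem}

The proof rests on the following bound, which does not require \eqref{A}. Let $G^\perp=\{\xi\in\R^d:\xi\cdot G\subset2\pi\Z\}$.

\begin{lemma}\label{lem_halasz}
Let $K\subset\R^d$ be compact with $K\cap G^\perp\subset\{0\}$. There are $c,C>0$ such that
\[
\bigl|\E{\exp(i\xi\cdot\Pi w^n)}\bigr|\le Cn^{-c|\xi|^2}\qquad\text{for all }\xi\in K,\ n\ge1.
\]
\end{lemma}

\begin{proof}
In this proof the constants may depend on $K$, and $N$ is an arbitrary positive integer. Put $\chi_m=\exp(i\xi\cdot\Pi c_m)$. We first show that $(\chi_m)$ is far from every additive character.

Write $\xi=y\omega$ with $y\ge0$ and $|\omega|=1$. Consider the function $|e^{iy\omega\cdot\gamma(s,s')}-1|/y$, defined as $|\omega\cdot\gamma(s,s')|$ for $y=0$. It is jointly continuous at each point $(y,\omega,mt,m't)$. Whenever $y\omega\in K$, it is positive at such a point for some $m,m'$. For $y>0$ this holds because $y\omega\notin G^\perp$, and for $y=0$ because $G$ spans $\R^d$. By compactness, there are $c_1>0$ and finitely many products of open arcs $I\times I'$ such that, for each $\xi\in K$, the inequality $|e^{i\xi\cdot\gamma}-1|\ge c_1|\xi|$ holds throughout one of them. Since $(mt)$ is uniformly distributed, we obtain for all $N\ge N_0$ and all $\xi\in K$
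\[
\sum_{m,m'\le N}|\chi_m\chi_{m'}\overline{\chi_{m+m'}}-1|^2\gg|\xi|^2N^2.
\]

The left side does not change if $\chi_m$ is replaced by $\zeta_m=\chi_me(ms)$, for any $s\in\T$. It is therefore at most
\[
3\sum_{m,m'\le N}\bigl(|\zeta_m-1|^2+|\zeta_{m'}-1|^2+|\zeta_{m+m'}-1|^2\bigr)\le18N\sum_{m\le2N}(1-\Re\zeta_m).
\]
Hence there is $c_2>0$ such that $\sum_{m\le N}(1-\Re\zeta_m)\ge c_2|\xi|^2N-O(1)$ for all $N$. We choose $c_2$ so small that $c_2|\xi|^2\le1/2$ on $K$, and we put $\theta'=\theta(1-c_2|\xi|^2)\in[\theta/2,\theta]$. Partial summation gives
\[
\theta\sum_{m\le N}\frac{\Re\zeta_m}m\le\theta'\log N+O(1),
\]
uniformly in $s$ and $\xi$.

The rest is Hal\'asz's argument. Let $F(z)=\sum_jF_jz^j$ be the function in \eqref{eq_gf}. For $z=e^{-1/N}e(s)$ we have $\sum_m\chi_mz^m/m=\sum_{m\le N}\zeta_m/m+O(1)$, and so $|F(z)|\ll N^{\theta'}$. Parseval's identity, applied to
\begin{equation}\label{eq_ode}
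zF'(z)=\theta F(z)\sum_{m\ge1}\chi_mz^m,
\end{equation}
yields $\sum_jj^2|F_j|^2e^{-2j/N}\ll N^{2\theta'+1}$. By the Cauchy--Schwarz inequality, $\sum_{N\le j<2N}|F_j|\ll N^{\theta'}$. Summing over dyadic ranges and using $\theta'\geq\theta/2$, we get $\sum_{j<n}|F_j|\ll n^{\theta'}$. Comparing coefficients in \eqref{eq_ode} now gives
\[
n|F_n|\le\theta\sum_{j<n}|F_j|\ll n^{\theta'}.
\]
Since $\binom{\theta+n-1}n\gg n^{\theta-1}$, the lemma follows with $c=\theta c_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_llt}]
We follow the classical Fourier argument for local limit theorems; see for instance \cite[Chapter~10]{Br}. A closed subgroup which spans $\R^d$ is the image of some $\R^{d'}\times\Z^{d-d'}$ under an invertible linear map. Both \eqref{eq_llt} and Lemma~\ref{lem_halasz} are preserved by such a change of coordinates. We may thus assume that $G=\R^{d'}\times\Z^{d-d'}$, and that $\lambda_G$ is the product of Lebesgue and counting measure. The set $\widehat G=\R^{d'}\times[-\pi,\pi]^{d-d'}$ meets $G^\perp$ only in $0$.

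Suppose first that $\varphi$ is continuous and integrable on $G$, and that $\widehat\varphi(\xi)=\int_G\varphi(y)e^{-i\xi\cdot y}\,d\lambda_G(y)$ has compact support in $\widehat G$. By Fourier inversion, the left side of \eqref{eq_llt} equals
\[
\frac1{(2\pi)^d}\int_{\sqrt L\,\widehat G}\widehat\varphi\Bigl(\frac u{\sqrt L}\Bigr)\,\E{e^{iu\cdot\Pi(w^n-\mu_n)/\sqrt L}}\,e^{-iu\cdot(z-\Pi\mu_n)/\sqrt L}\,du.
\]
By Theorem~\ref{thm_main}, the product of the first two factors converges pointwise to $\widehat\varphi(0)\E{e^{iu\cdot\Pi\cN}}$. By Lemma~\ref{lem_halasz}, it is bounded by a constant times $e^{-c|u|^2}$. It therefore converges in $L^1(du)$, which gives \eqref{eq_llt} uniformly in $z$.

For a continuous $\varphi$ with compact support, it is now enough to find functions $\varphi^-\le\varphi\le\varphi^+$ of the above kind with $\int(\varphi^+-\varphi^-)\,d\lambda_G$ arbitrarily small. We can do this separately on the finitely many copies of $\R^{d'}$ which meet the support. The function
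\[
\Psi(y)=\prod_{j=1}^{d'}\Bigl(\frac{\sin^2y_j}{y_j^2}+\frac{\cos^2y_j}{(y_j-\pi/2)^2}\Bigr)\gg\prod_{j=1}^{d'}\frac1{1+y_j^2}
\]
is integrable and has a compactly supported Fourier transform. Convolve $\varphi$ with an approximate identity obtained by rescaling a Schwartz function with compactly supported Fourier transform. The convolutions converge to $\varphi$ uniformly, even after multiplication by any polynomial. For each $\eps>0$, one of them, say $\varphi_\eps$, thus satisfies $|\varphi-\varphi_\eps|\le\eps\Psi$. We take $\varphi^\pm=\varphi_\eps\pm\eps\Psi$.

The last assertion follows from \eqref{eq_center} and the uniform continuity of $\phi$.
\end{proof}

\subsection{The real part and the characteristic polynomial}

We conclude by computing $G$ in the two most important cases.

\begin{corollary}\label{cor_llt}
Let $I\subset\R$ be a bounded interval of length $|I|$.
\begin{enumerate}
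\item Let $(f,x)$ be admissible and satisfy \eqref{A}, and suppose that $|f|$ is not constant. With $\sigma_a^2=\theta\int_\T a^2$, we have uniformly in $y\in\R$
\[
\Pb{\log|W^n(f)(x)|\in y+I}=\frac{|I|}{\sqrt{2\pi\sigma_a^2L}}\exp\Bigl(-\frac{(y-\Re\mu_n)^2}{2\sigma_a^2L}\Bigr)+o\Bigl(\frac1{\sqrt L}\Bigr).
\]
\item Let $t$ be irrational with $\log q_{k+1}=o(q_k)$. Then uniformly in $y\in\R$ and $y'\in\pi nt+\frac\pi2\Z$,
\begin{multline*}
\Pb{\Re\log Z_n(x)\in y+I,\ \Im\log Z_n(x)=y'}\\
=\frac{3|I|}{\pi^2\theta L}\exp\Bigl(-\frac{6(y^2+y'^2)}{\pi^2\theta L}\Bigr)+o\Bigl(\frac1L\Bigr).
\end{multline*}
\end{enumerate}
\end{corollary}

\begin{proof}
The points $(mt,m't)$ are dense in $\T^2$, so $G$ contains the value of $\gamma$ at every point of continuity.

In (1), suppose that $G\neq\R$. Then $G$ is discrete, and $\gamma$ is locally constant on the set where $s,s',s+s'\notin\cZ$. Differentiation in $s$ gives $a'(s)=a'(s+s')$ there, so $a'$ is constant outside $\cZ$. This excludes zeros of $f$, and periodicity then forces $a$ to be constant, contrary to the assumption. Hence $G=\R$.

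In (2), the numbers $1-x^m$ have positive real part. By \eqref{eq_gZ}, $\Im\gamma=\pm\pi/2$. On the triangle $s,s'>0$, $s+s'<1$, the function $\Im\gamma$ is constant, while $\Re\gamma$ is continuous and not constant. Hence $G=\R+i\frac\pi2\Z$, and $\lambda_G$ is $\pi/2$ times Lebesgue measure on each horizontal line. Moreover $\Im c_n\in\pi nt+\frac\pi2\Z$, $\mu_n=0$ and $\Sigma=\frac{\pi^2}{12}\theta I$.

Both claims follow from Theorem~\ref{thm_llt} by approximating the indicator of $I$ from above and below by continuous functions on $G$.
\end{proof}

Summing the formula in (1) over adjacent intervals gives back the central limit theorem for $\Re w^n$. By part (2) of Theorem~\ref{thm_main}, condition \eqref{A} is therefore also necessary for this local limit theorem, whatever centering is used.

\end{document}
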